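# When Larger Subsets Hurt: The Attainable Utility Curves of Complete Subset Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

A Complete Subset Portfolio (CSP) averages the mean-variance optimal portfolios of all subsets of $k$ securities. Enlarging the subsets can lower its utility even when all moments are known. This paper determines which utility curves can occur for a fully invested portfolio. It derives restrictions that hold in every market with a positive definite covariance matrix, and shows that in large universes with well-separated subset sizes they are also sufficient, up to arbitrarily small error. Measure losses in units of the average utility shortfall of the smallest subsets compared. Then the worst-case cost of one enlargement is $1/3$ with short sales and $1/2$ without them. Across $m$ subset sizes, the worst-case cumulative cost is $\frac{1}{2\pi}\log m+O(1)$ with short sales and $\sqrt{m/2}+O(1)$ without them. If each size is at least double the last, the cumulative cost never exceeds $\sqrt2-1$.

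# 1 Introduction

Subset optimization, proposed by Gillen (2016), protects Markowitz (1952)'s portfolio from estimation error by solving many small problems and averaging their solutions. Its main tuning parameter, the subset size, is understood through a trade-off: larger subsets bring the portfolio closer to the optimum but admit more sampling error. The first half of this trade-off rests on Gillen's Theorem 1, which asserts that with known moments the variance of the CSP falls as subsets grow. That assertion is false, and Section 3.1 gives a counterexample with three securities. This paper asks what takes its place: *which curves can the utility of a CSP trace as the subset size grows?*

Section 3 answers the question. Taken alone, the curve is unrestricted, since in a large universe any finite pattern of utility shortfalls can be approximated. Restrictions appear once the curve is paired with the average utility of the individual subset portfolios. For long-only investors they consist of one inequality for each pair of sizes. With short sales they form a semidefinite system. Both sets of restrictions hold exactly in every market, and in large universes with well-separated sizes there are no others.

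Section 4 uses this characterization to find how much larger subsets can cost, with sharp constants. The two regimes differ greatly. With short sales, losses accumulate at most logarithmically in the number of sizes compared. Without short sales, they can accumulate as its square root. A no-shorting constraint, usually valued for stabilizing portfolios, therefore permits a far more erratic dependence on the subset size. Sections 5 and 6 discuss limitations and conclude, and the appendix contains the proofs.

# 2 Mean-Variance Analysis over Subsets

A *market* consists of $N$ securities with known means $\mu$ and a known positive definite covariance matrix $\Sigma$. The investor has utility $U(w)=w'\mu-\frac\gamma2w'\Sigma w$ with $\gamma>0$, and weights sum to one. In the *long-short* regime there is no other constraint. In the *long-only* regime, weights are also nonnegative.

Let $\mathcal C_S$ be the feasible portfolios supported on a set $S$ of securities, and let $w_S$ maximize $U$ over $\mathcal C_S$. Write $w^*$ for the optimum over all securities. Let $S_k$ be the first $k$ securities in a uniformly random ordering. The CSP of size $k$ is $\bar w_k=E[w_{S_k}]$.

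## 2.1 Shortfall and Dispersion

Define the shortfall $\ell(w)=U(w^*)-U(w)$ and the inner product $\langle u,v\rangle=\frac\gamma2u'\Sigma v$, with norm $\|\cdot\|$. Three quantities describe each subset size:

$$L(k)=\ell(\bar w_k),\qquad a(k)=E[\ell(w_{S_k})],\qquad s(k)^2=E\|w_{S_k}-\bar w_k\|^2 .$$

These are the shortfall of the CSP, the average shortfall of a single subset portfolio, and the dispersion of subset portfolios around the CSP. Because $\ell$ is quadratic,

$$L(k)=a(k)-s(k)^2, \tag{1}$$

which is the ambiguity decomposition of Krogh and Vedelsby (1995). The first-order condition for $w_S$ gives

$$\ell(v)-\ell(w_S)\ \ge\ \|v-w_S\|^2\qquad\text{for all }v\in\mathcal C_S, \tag{2}$$

with equality in the long-short regime.

It follows that $a(k)$ is nonincreasing, which is what the argument for Gillen's Theorem 1 establishes. The step from there to the CSP fails because $s(k)^2$, the benefit of averaging, can fall faster than $a(k)$.

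## 2.2 A Brief Review of Related Results

Shen and Wang (2017) also average subset portfolios and study their frontiers by simulation. For the regression analogue, Elliott et al. (2013) show that with orthonormal regressors subset averaging shrinks least squares by the fraction of regressors included. LeJeune et al. (2020) prove that tuned subset ensembles asymptotically match ridge regression for isotropic Gaussian features, and Ruben and Pehlevan (2023) compute learning curves for correlated features by the replica method. Spiess et al. (2023) compare a large model with the average loss of smaller ones, a comparison that corresponds to $a(k)$ rather than $L(k)$.

Closest in spirit, Chen et al. (2021) show that the risk of a single minimum-norm regression can follow any prescribed pattern of rises and falls as features are added. Their mechanism is estimation error. The reversals studied here occur with no estimation at all. The question also resembles that of Sonnenschein (1973) and Debreu (1974): a CSP is the aggregate demand of investors who each see one subset, and the issue is which consequences of optimization survive aggregation.

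Two classical tools enter the analysis. Lemma 1 is the without-replacement counterpart of the maximal correlation bound of Dembo et al. (2001), and follows from the up and down operators on subsets described by Stanley (2013). The logarithm in Theorem 3 comes from triangular truncation (Kwapień and Pełczyński, 1970), through integral operators of the kind studied by Aleksandrov et al. (2001).

# 3 The Shape of the Complete Subset Curve

## 3.1 The Failure of Monotonicity

Consider minimizing variance, with any expected return target set low enough not to bind, when

$$\Sigma=\begin{pmatrix}2&1&0\\1&2&0\\0&0&3\end{pmatrix}.$$

The rows have equal sums, so the $1/N$ portfolio $\bar w_1$ is optimal, with variance $1$. The three two-security optima are $(\frac12,\frac12,0)$, $(\frac35,0,\frac25)$ and $(0,\frac35,\frac25)$. Their average is $\bar w_2=(11,11,8)/30$, with variance $1.02$. No weight is negative, so monotonicity fails in both regimes.

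With short sales, the failure requires no special covariance structure. Each subset size shrinks the optimum toward its own target, namely the portfolio that random subsets of that size track most closely.

**Proposition 1.** *Consider the long-short regime with $N\ge3$. For each $k<N$ there are a portfolio $b_k$ and an invertible linear map $Q_k$ on zero-sum vectors, both depending only on $\Sigma$, such that*

$$\bar w_k=w^*+Q_k(b_k-w^*).$$

*The targets $b_1,\dots,b_{N-1}$ are distinct for almost every $\Sigma$. The same holds for almost every choice of loadings and idiosyncratic variances in a strict factor model. When the targets are distinct, each $k<N$ is strictly better than every other size below $N$ for a nonempty open set of means $\mu$.*

## 3.2 Restrictions That Hold in Every Market

Fix sizes $1\le k_1<\dots<k_m<N$. Their relevant scale is the odds that a given security is selected. Write

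$$t(k)=\frac{k}{N-k},\qquad t_j=t(k_j),\qquad \rho_{ij}=\sqrt{t_i/t_j}\quad(i\le j).$$

Call the numbers $(a(k_j),L(k_j))_{j\le m}$ the market's *profile*.

**Definition 1.** *Numbers $(a_j,L_j)_{j\le m}$ satisfy condition* (LO) *if $0\le L_j\le a_j$ and, with $s_j=\sqrt{a_j-L_j}$,*

$$L_j-L_i\ \le\ 2s_j(\rho_{ij}s_i-s_j)\qquad\text{for all }i<j. \tag{LO}$$

*They satisfy condition* (LS) *if there are positive semidefinite $m\times m$ matrices $G$ and $H$ such that*

$$G_{jj}=L_j,\qquad G_{ij}+\rho_{ij}H_{ij}=a_j\qquad\text{for all }i\le j. \tag{LS}$$

The inequality in (LO) can be rewritten as

$$s_i^2+s_j^2-2\rho_{ij}s_is_j\ \le\ a_i-a_j. \tag{3}$$

**Theorem 1.** *In both regimes, every market's profile satisfies* (LO). *In the long-short regime it also satisfies* (LS).

The theorem yields a valid replacement for the monotonicity claim. **Moving from size $k$ to a larger size $l<N$ can hurt only if $t(l)s(l)^2<t(k)s(k)^2$.** The variance of a sample mean drawn without replacement is proportional to $1/t(k)$. Larger subsets can therefore hurt only when subset portfolios come to agree with each other faster than sample means would.

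The proof of (LO) uses only convexity. It also covers position limits and binding return targets, provided every subset considered supports a feasible portfolio.

## 3.3 Markets That Attain the Restrictions

The next theorem shows that these restrictions are complete.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\eta,\epsilon\in(0,1)$, put $k_0=0$ and $k_{m+1}=N$, and suppose that*

$$k_{j+1}-k_j\ge\eta N\quad(0\le j\le m),\qquad N\ge Cm^3\eta^{-3}\epsilon^{-8}.$$

*If $(a_j,L_j)_{j\le m}$ satisfies* (LO) *and $a_1>0$, there is a market of $N$ securities with equal expected returns whose long-only profile satisfies*

$$|a(k_j)-a_j|\le\epsilon a_1,\qquad |L(k_j)-L_j|\le\epsilon a_1\qquad(1\le j\le m).$$

*The same statement holds for* (LS) *and the long-short profile.*

Since expected returns are equal, all these profiles already arise in minimum variance problems.

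The construction has a simple economic reading. The market contains sectors whose factor risks can be hedged only once a subset includes enough of their members. Each newly hedgeable sector offers a new fund. Each fund must be held together with positions in baskets of securities, and these carry idiosyncratic risk that vanishes when the whole basket is held. A subset investor sees only part of each basket and will accept a worse fund to avoid that risk. The CSP inherits the worse fund, although averaging would have removed the risk anyway.

**Corollary 1.** *Fix fractions $0<\pi_1<\dots<\pi_m<1$, arbitrary numbers $L_1,\dots,L_m\ge0$, and $\epsilon>0$. In either regime, for every sufficiently large $N$ there is a market with $|L(\lfloor\pi_jN\rfloor)-L_j|\le\epsilon$ for all $j$. In particular, every strict ranking of the $m$ sizes occurs.*

# 4 The Cost of Larger Subsets

## 4.1 Worst-Case Reversals

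Although any ranking can occur, the size of the reversals is limited. Suppose $a(k_1)>0$, and add up the utility lost at the steps where enlarging the subsets hurts:

$$\mathcal R=\frac1{a(k_1)}\sum_{j=1}^{m-1}\big(L(k_{j+1})-L(k_j)\big)^+ .$$

The unit $a(k_1)$ is what an investor holding a random subset portfolio of size $k_1$ would gain, on average, from access to all securities. Let $\mathcal R_m$ be the supremum of $\mathcal R$ over all $N$, all markets and all choices of $m$ sizes.

**Theorem 3.**

1. *In the long-short regime, $\mathcal R_2=1/3$ and*
$$\mathcal R_m=\frac1{2\pi}\log m+O(1),\qquad \mathcal R_m\le\frac1{2\pi}\log m+0.6 .$$

2. *In the long-only regime, $\mathcal R_2=1/2$ and*
$$\mathcal R_m=\sqrt{m/2}+O(1),\qquad \mathcal R_m\le\sqrt{m/2}+0.5 .$$

3. *In both regimes, if $t_j/t_{j+1}\le r<1$ for all $j<m$, then $\mathcal R\le(1-r)^{-1/2}-1$.*

Cumulative losses can thus exceed any multiple of the entire gain available from optimization. The gap between the regimes comes from (2). With short sales it is an equality, which makes the successive revisions of a growing subset portfolio mutually orthogonal. A long-only portfolio can instead move back and forth along the same direction.

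The gap persists when every subset size is considered and the universe size is held fixed.

**Corollary 2.** *For large $N$, consider the supremum of*

$$\frac1{a(k)}\sum_{l=k}^{N-1}\big(L(l+1)-L(l)\big)^+$$

*over markets with $N$ securities and sizes $k$ with $a(k)>0$. It has exact order $\log N$ in the long-short regime. In the long-only regime it lies between constant multiples of $N^{1/46}$ and $N^{1/2}$.*

## 4.2 Choosing the Grid of Subset Sizes

Part 3 of Theorem 3 has a practical consequence. Doubling $k$ at least doubles $t(k)$, so along any grid of doubling sizes $\mathcal R\le\sqrt2-1$, whatever the market and however long the grid. Large cumulative reversals require closely spaced sizes. For any particular step, the condition on $t(k)s(k)^2$ following Theorem 1 can be evaluated from the subset portfolios that the algorithm already computes.

# 5 Potential Refinements and Extensions

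These results concern known moments. They describe the population term in Gillen's decomposition of out-of-sample utility and leave its sampling penalty aside.

Theorem 2 requires a large universe, and its markets are deliberately ill-conditioned. Proposition 1 shows that reversals also occur with ordinary covariance matrices, but this paper makes no claim about their magnitude in equity data. Three questions remain open: the exact set of profiles for a fixed small $N$, the best bounds under a limit on the condition number of $\Sigma$, and the correct long-only exponent in Corollary 2.

# 6 Conclusion

Each subset portfolio improves when it is given more securities, but the average of those portfolios need not. Conditions (LO) and (LS) describe what survives averaging, and in large universes with well-separated sizes they describe it completely. They permit any ranking of subset sizes while limiting the cumulative cost of reversals, which grows logarithmically in the number of sizes with short sales and as a square root without them.

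# Appendix A1: Proofs

Throughout, $|\cdot|$ is the Euclidean norm, and constants in $O(\cdot)$ are absolute.

## Proof of Proposition 1

By (2), $\ell(w)=\|w-w^*\|^2$. Hence $w_S=\Pi_Sw^*$, where $\Pi_S$ is the orthogonal projection onto the affine space $\mathcal C_S$.

On the budget hyperplane, the tracking error $\psi(b)=E\|b-\Pi_{S_k}b\|^2$ has gradient $2(b-E\,\Pi_{S_k}b)$. Its Hessian is $2Q_k$, where $Q_k$ averages the projections onto the orthogonal complements of the zero-sum vectors supported on $S_k$. A vector in the kernel of $Q_k$ is supported on every $k$-subset, so it is zero when $k<N$. Thus $\psi$ has a unique minimizer $b_k$. Evaluating the gradient at $w^*$ gives $w^*-\bar w_k=Q_k(w^*-b_k)$.

Each $b_k$ is real analytic in $\Sigma$, and hence in the parameters of a strict factor model. Both parameter spaces are connected and include the diagonal covariance matrices. It therefore suffices to find one diagonal $\Sigma$ with distinct targets. For diagonal $\Sigma$,

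$$\tfrac2\gamma\|b-\Pi_Sb\|^2=\sum_{i\notin S}\Sigma_{ii}b_i^2+\Big(\sum_{i\notin S}b_i\Big)^2\Big/\sum_{i\in S}\Sigma_{ii}^{-1}.$$

Take $\Sigma=\mathrm{diag}(\frac12,1,\dots,1)$. By symmetry $b_k=(x,y,\dots,y)$ with $x=1-(N-1)y$. Conditioning on whether $1\in S_k$ shows that $\psi$ is proportional to

$$\frac{k(N+1)}{k+1}y^2+\frac{x^2}2+(N-1)y^2-2y+\frac1k .$$

The first-order condition gives $x/y=2k/(k+1)$, which is strictly increasing in $k$.

Finally, $\mu=\gamma\Sigma b_k$ gives $w^*=b_k$. Then $L(k)=0<L(l)$ for every other $l<N$, and these strict inequalities persist for nearby $\mu$. $\square$

## Proof of Theorem 1

**Lemma 1.** *Let $1\le k<l<N$, and let $g(S_k)$ have mean zero and take values in a finite-dimensional inner product space. Then*

$$E\big\|E[g(S_k)\mid S_l]\big\|^2\le\frac{t(k)}{t(l)}\,E\|g(S_k)\|^2 .$$

*Proof.* The sets $S_1,S_2,\dots$ form a Markov chain, so it suffices to treat scalar $g$ and $l=k+1$. For a $(k+1)$-subset $S'$, let $(W_kg)(S')=\sum_{S\subset S'}g(S)$, the sum running over its $k$-subsets. With counting inner products,

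$$W_k^*W_k=W_{k-1}W_{k-1}^*+(N-2k)I .$$

Indeed, the two products have the same off-diagonal entries, and their diagonal entries are $N-k$ and $k$.

These operators and their adjoints preserve functions that sum to zero. By induction from the trivial case $k=0$, the squared norm of $W_k$ on such functions is at most $(k-1)(N-k)+N-2k=k(N-k-1)$.

Now $E[g\mid S_{k+1}]=W_kg/(k+1)$ and $(k+1)\binom N{k+1}=(N-k)\binom Nk$. The ratio of second moments is therefore at most

$$\frac{k(N-k-1)}{(k+1)(N-k)}=\frac{t(k)}{t(k+1)}. \qquad\square$$

Write $a_j,L_j,s_j$ for the market's values at $k_j$, and let $X_j=w_{S_{k_j}}-\bar w_{k_j}$. Lemma 1 and Cauchy–Schwarz give $E\langle X_i,X_j\rangle\le\rho_{ij}s_is_j$ for $i<j$. Since $S_{k_i}\subset S_{k_j}$, inequality (2) gives

$$a_i-a_j\ \ge\ E\|w_{S_{k_i}}-w_{S_{k_j}}\|^2\ \ge\ E\|X_i-X_j\|^2\ \ge\ s_i^2+s_j^2-2\rho_{ij}s_is_j .$$

This is (3), and (1) supplies $0\le L_j\le a_j$.

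In the long-short regime, put $p_j=w_{S_{k_j}}-w^*$. Equality in (2) gives $\|p_i\|^2-\|p_j\|^2=\|p_i-p_j\|^2$ for $i\le j$, which says that $\langle p_i,p_j\rangle=\|p_j\|^2$. Let $G_{ij}=\langle Ep_i,Ep_j\rangle$. Then $G\succeq0$, $G_{jj}=L_j$, and

$$a_j=G_{ij}+E\langle X_i,X_j\rangle\qquad(i\le j). \tag{4}$$

It remains to show that the symmetric matrix with entries $H_{ij}=E\langle X_i,X_j\rangle/\rho_{ij}$ for $i\le j$ is positive semidefinite. By Lemma 1, the map $T_jg=E[g\mid S_{k_{j+1}}]/\rho_{j,j+1}$ is an $L^2$ contraction on mean-zero functions of $S_{k_j}$. By the Markov property,

$$H_{ij}=E\langle T_{j-1}\cdots T_iX_i,\,X_j\rangle\qquad(i<j).$$

Given $c\in\mathbb R^m$, define $Y_1=c_1X_1$ and $Y_{j+1}=T_jY_j+c_{j+1}X_{j+1}$. Then

$$E\|Y_{j+1}\|^2\le E\|Y_j\|^2+2c_{j+1}\sum_{i\le j}c_iH_{i,j+1}+c_{j+1}^2H_{j+1,j+1}.$$

Summing over $j$ gives $0\le E\|Y_m\|^2\le c'Hc$. $\square$

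## Proof of Theorem 2

Rescale so that $a_1=1$. Then $0\le L_j\le a_j\le1$. Under (LO) this follows from (3). Under (LS) it follows from $a_j=G_{1j}+\rho_{1j}H_{1j}\le\sqrt{a_1a_j}$. Put $\xi=c_0\epsilon^2$, where $c_0\le1/2$ is a small absolute constant.

**Step 1: A menu of funds.** Let $\lambda=(\lambda_0,\dots,\lambda_{m+1})$ denote positions in $m+2$ funds, with unit vectors $e_i$. Define a function $f$ and vectors $h_i\in\mathbb R^m$, with $h_0=h_{m+1}=0$, as follows.

- Under (LO), let $f(\lambda)=\lambda_0/\xi+\sum_{i=1}^mL_i\lambda_i$ and $h_i=(\sqrt{t_i}\,s_i,0,\dots,0)$.
- Under (LS), let $f(\lambda)=\lambda_0^2/\xi+\sum_{i,j=1}^mG_{ij}\lambda_i\lambda_j$, and choose the $h_i$ so that $h_i'h_j=\sqrt{t_it_j}\,H_{ij}$.

For $1\le j\le m$, put $\Phi_j(\lambda)=f(\lambda)+|\sum_i\lambda_ih_i|^2/t_j$. Then $f(e_j)=L_j$ and $\Phi_j(e_j)=a_j$.

Suppose $\lambda$ sums to one, is supported on $\{0,\dots,j\}$, and is nonnegative in the long-only case. Then

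$$\Phi_j(\lambda)\ge a_j-\xi. \tag{5}$$

Under (LO), the derivative of the convex function $\Phi_j$ at $e_j$ toward $e_i$ is $L_i-L_j+2s_j(\rho_{ij}s_i-s_j)\ge0$ for $1\le i<j$. Toward $e_0$ it is $1/\xi-L_j-2s_j^2\ge0$. So $e_j$ is a minimizer.

Under (LS), write $\Phi_j(\lambda)=\lambda_0^2/\xi+B(\lambda,\lambda)$ with $B$ a positive semidefinite bilinear form. Then $B(e_0,e_j)=0$, and $B(e_i,e_j)=G_{ij}+\rho_{ij}H_{ij}=a_j$ for $1\le i\le j$. Hence

$$B(\lambda,\lambda)\ge2B(\lambda,e_j)-B(e_j,e_j)=a_j(1-2\lambda_0).$$

Minimizing over $\lambda_0$ gives $\Phi_j(\lambda)\ge a_j-\xi a_j^2$, which proves (5).

**Step 2: Sectors and baskets.** Let $n=\lfloor\eta N/(2m+2)\rfloor$. Form disjoint *sectors* $\mathcal A_1,\dots,\mathcal A_{m+1}$ and *baskets* $\mathcal B_1,\dots,\mathcal B_m$, each containing $n$ securities. Let $\mathcal A_0$ contain the rest. Since $(2m+1)n<k_1$, every subset of size at least $k_1$ meets $\mathcal A_0$.

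Put $\pi_j=k_j/N$ and $\tau_i=(\pi_{i-1}+\pi_i)/2$. Let $d_i=\lfloor\tau_in\rfloor$ in the long-short case and $d_i=\lfloor\tau_in/2\rfloor$ in the long-only case. For $i\ge1$, give each $u\in\mathcal A_i$ an independent standard Gaussian loading vector $z_u\in\mathbb R^{d_i}$.

Call sector $i$ *open* in $S$ if some portfolio $x\in\mathcal C_{S\cap\mathcal A_i}$ is hedged, meaning that $\sum_ux_uz_u=0$. Suppose $q\ge1$ members of the sector are present. In the long-short case, the sector is almost surely open exactly when $q>d_i$. In the long-only case, Wendel (1962)'s theorem states that the convex hull of $q$ independent standard Gaussian vectors in $\mathbb R^{d_i}$ contains the origin with probability $\Pr\{\mathrm{Bin}(q-1,\frac12)\ge d_i\}$.

Call a subset $S$ of size $k_j$ *good* if:

1. its open sectors are exactly $1,\dots,j$; and
2. when $j\le m$, each count $n_c=|S\cap\mathcal B_c|$ is positive and satisfies $|(n/n_c-1)t_j-1|\le\xi$.

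The fraction of any sector or basket included in $S_{k_j}$ has mean $\pi_j$ and variance at most $1/(4n)$. By Chebyshev's inequality, it is within $\xi\eta/8$ of $\pi_j$ except with probability $O(1/(\xi^2\eta^2n))$.

If all these fractions are that close, property 2 holds, because $\eta\le\pi_j\le1-\eta$ for $j\le m$. Also, the fraction of sector $i$ exceeds $\tau_i+3\eta/8$ when $i\le j$, and is at most $\tau_i-3\eta/8$ when $i>j$. Property 1 then holds almost surely in the long-short case. In the long-only case, Chebyshev's inequality for the binomial shows that each sector violates it with probability $O(1/(\eta^2n))$.

Averaged over the loadings, therefore,

$$\sum_{j=1}^{m+1}\Pr\{S_{k_j}\text{ is not good}\}=O\Big(\frac{m^2}{\xi^2\eta^2n}\Big)\le\xi^2,$$

provided $C$ is large enough. Fix loadings for which the sum is at most $\xi^2$. Since $S_N$ is not random, every sector is then open in the full universe.

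**Step 3: An objective with exact hedging.** Choose $\omega>0$ so small that $\beta_i=1-\omega\mathbf 1'h_i>0$ for all $i$. For $w\in\mathbb R^N$, let

$$\lambda_i(w)=\frac1{\beta_i}\sum_{u\in\mathcal A_i}w_u,\qquad y_c(w)=\sum_{u\in\mathcal B_c}w_u,$$

$$F(w)=f(\lambda(w))+\frac1{\omega^2}\sum_{c=1}^m\Big(n\sum_{u\in\mathcal B_c}w_u^2-y_c(w)^2\Big).$$

The function $F$ is a convex quadratic, and both of its terms are nonnegative on feasible portfolios.

Let $Z$ be the linear map that stacks the sector exposures $\sum_{u\in\mathcal A_i}w_uz_u$, for $i\ge1$, and the vector $y-\omega\sum_i\lambda_ih_i$. Define

$$\phi(S)=\inf\{F(w):w\in\mathcal C_S,\ Zw=0\}.$$

A hedged portfolio in sector $m+1$ shows that $\phi(S_N)=0$.

Fix $j\le m$ and let $S$ be good. If $w\in\mathcal C_S$ and $Zw=0$, then $\sum_i\lambda_i=\mathbf 1'w=1$. Moreover, $\lambda_i=0$ for $i>j$, since otherwise rescaling the position in sector $i$ would show that it is open. By Cauchy–Schwarz,

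$$n\sum_{u\in\mathcal B_c}w_u^2-y_c^2\ge(n/n_c-1)\,y_c^2,$$

with equality when the weights on $S\cap\mathcal B_c$ are equal. Property 2 and (5) now give $\phi(S)\ge(1-\xi)(a_j-\xi)$.

Next define a candidate $v_S\in\mathcal C_S$ with $Zv_S=0$. For good $S$, put weight $\beta_j$ in a hedged portfolio of sector $j$, and spread weight $\omega h_{jc}$ equally over each $S\cap\mathcal B_c$. These weights are nonnegative in the long-only case. They give $\lambda(v_S)=e_j$ and $F(v_S)\le(1+\xi)a_j$. For any other $S$, put all wealth in one security of $\mathcal A_0$, which gives $F(v_S)=1/\xi$.

This second case has probability $p\le\xi^2$, and $0\le\phi(S)\le F(v_S)$ always. Hence, for $S=S_{k_j}$,

$$E\phi(S)=a_j+O(\xi),\qquad EF(v_S)=a_j+O(\xi). \tag{6}$$

The average $\bar v=Ev_S$ also satisfies $Z\bar v=0$. By symmetry it has equal weights within each basket, so the second term of $F$ vanishes at $\bar v$. Therefore

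$$F(\bar v)=f\big((1-p)e_j+pe_0\big)=L_j+O(\xi). \tag{7}$$

**Step 4: Passing to a market.** For $M>0$, let

$$F_M(w)=F(w)+M|Zw|^2+|w|^2/M .$$

Its quadratic part is positive definite, so $-F_M$ is the utility function of a market.

As $M\to\infty$, we have $F_M(v)\to F(v)$ whenever $Zv=0$. We also have $\min_{\mathcal C_S}F_M\to\phi(S)$ whenever $|S|\ge k_1$. The upper bound on this limit is immediate, and it forces $Zw\to0$ along the minimizers. The lower bound follows by compactness in the long-only case. In the long-short case, write $F(w)=|Dw|^2$ for a matrix $D$. The points $(Dw,Zw)$ along the minimizers are bounded and lie in the closed affine space $\{(Dw,Zw):w\in\mathcal C_S\}$. Every limit point thus comes from a portfolio in $\mathcal C_S$ with $Zw=0$, which gives the lower bound.

Only finitely many limits are involved. Fix $M$ so that each is attained to within $\xi$. The global minimum of $F_M$ is then $O(\xi)$, and (6) gives $a(k_j)=a_j+O(\xi)$. By (2), (6) and (7),

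$$E\|v_S-w_S\|^2\le E[F_M(v_S)-F_M(w_S)]=O(\xi),$$

$$E\|v_S-\bar v\|^2=EF_M(v_S)-F_M(\bar v)=a_j-L_j+O(\xi).$$

The triangle inequality for standard deviations gives $s(k_j)^2=a_j-L_j+O(\sqrt\xi)$. By (1), $L(k_j)=L_j+O(\sqrt\xi)$. Both errors are at most $\epsilon$ when $c_0$ is small enough.

Finally, replace $\mu$ by zero and $\Sigma$ by $\Sigma-(\mu\mathbf 1'+\mathbf 1\mu')/\gamma+\nu\mathbf 1\mathbf 1'$. This changes utility on the budget hyperplane only by a constant. The new matrix agrees with $\Sigma$ as a quadratic form on zero-sum vectors, so it is positive definite for large $\nu$. $\square$

## Proof of Corollary 1

The $\rho_{ij}$ are bounded away from zero for large $N$. Take $a_j=\theta^{m+1-j}$ and let $\theta$ grow. The right side of (LO) tends to infinity, so (LO) holds for large $\theta$.

For (LS), take $G=\mathrm{diag}(L_1,\dots,L_m)$ and solve for $H$. The matrix $(H_{ij}/\sqrt{a_ia_j})$ tends to the identity, so $H\succeq0$ for large $\theta$. In either case, fix such a $\theta$ and apply Theorem 2 with accuracy $\min\{\epsilon/a_1,1/2\}$. $\square$

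## Proof of Theorem 3

Normalize $a_1=1$. Set $a_{m+1}=L_{m+1}=s_{m+1}=0$ and $\delta_j=a_j-a_{j+1}$.

**Part 3.** Let $c=\sqrt{1-r}$. Since $\rho_{j,j+1}\le\sqrt r$, the arithmetic-geometric mean inequality gives

$$2\rho_{j,j+1}s_js_{j+1}\le(1-c)s_j^2+(1+c)s_{j+1}^2 .$$

Substituting into (3) yields $c(s_j^2-s_{j+1}^2)\le\delta_j$. By (1), $L_{j+1}-L_j\le(1/c-1)\delta_j$. Summing proves the claim.

**Long-only upper bounds.** For two sizes, (LO) gives $L_2-L_1\le\rho_{12}^2s_1^2/2\le1/2$.

In general, $|s_j-s_{j+1}|\le\sqrt{\delta_j}$ by (3), and $s_j^2\le a_j$. Thus

$$|s_j^2-s_{j+1}^2|\le\sqrt{2(a_j^2-a_{j+1}^2)}\qquad(1\le j\le m).$$

By Cauchy–Schwarz, these terms sum to at most $\sqrt{2m}$. Using (1),

$$\mathcal R\le\sum_{j=1}^m(s_j^2-s_{j+1}^2)^+=\frac12\Big(s_1^2+\sum_{j=1}^m|s_j^2-s_{j+1}^2|\Big)\le\frac12+\sqrt{m/2}.$$

**Long-short upper bounds.** Let $A_{ij}=\min(a_i,a_j)$. This is the Gram matrix of the indicator functions $\chi_j$ of $[0,a_j]$ in $L^2[0,1]$. Equation (4) shows that $0\preceq G\preceq A$. Hence there is an operator $0\preceq\Gamma\preceq I$ on the span of the $\chi_j$ with $G_{ij}=(\chi_i,\Gamma\chi_j)$, where $(\cdot,\cdot)$ is the $L^2$ inner product.

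For two sizes, $L_2-L_1=\mathrm{tr}\,\Gamma(\chi_2\otimes\chi_2-\chi_1\otimes\chi_1)$. This is at most the largest eigenvalue of the operator in parentheses, which is the nonnegative root of $x^2+\delta_1x-\delta_1(1-\delta_1)$. At $x=1/3$ this polynomial equals $(\delta_1-1/3)^2\ge0$, so $\mathcal R\le1/3$.

In general, let $\zeta_j$ be the sign of $L_j-L_{j+1}$, set $\chi_{m+1}=0$, and define

$$K=\sum_{j=1}^m\zeta_j(\chi_j\otimes\chi_j-\chi_{j+1}\otimes\chi_{j+1}).$$

Writing $\|\cdot\|_1$ for the trace norm,

$$2\mathcal R\le\sum_{j=1}^m|L_j-L_{j+1}|=\mathrm{tr}(\Gamma K)\le\tfrac12(\mathrm{tr}K+\|K\|_1).$$

The operator $K$ has kernel $\varphi(\max(x,y))$, where $\varphi=\zeta_j$ on $(a_{j+1},a_j]$. Thus $K=\varphi V+(\varphi V)^*$, where $(Vg)(x)=\int_0^xg$ is the Volterra operator. The singular values of $V$ on $L^2[0,1]$ are $2/(\pi(2i-1))$ for $i\ge1$.

Let $P$ project onto the span of the $\chi_j$. Then $K=PKP$, the rank of $P$ is at most $m$, and $|\varphi|\le1$. Consequently

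$$\|K\|_1\le2\|P\varphi VP\|_1\le\frac4\pi\sum_{i=1}^m\frac1{2i-1}\le\frac4\pi\Big(1+\frac12\log m\Big).$$

Since $\mathrm{tr}K\le1$, it follows that $\mathcal R\le\frac1{2\pi}\log m+\frac14+\frac1\pi$, and $\frac14+\frac1\pi<0.6$.

**Reducing the lower bounds to $\rho_{ij}=1$.** Suppose $(a_j,L_j)$ satisfies (LO) or (LS) with every $\rho_{ij}$ replaced by one, and that $\delta_j\ge\Delta>0$ for all $j\le m$. Fix $\kappa\in(0,1)$. Multiply each $s_j^2$ by $1-\kappa$ in the long-only case, or $G$ by $1-\kappa$ in the long-short case, keeping the $a_j$ fixed. Each $L_j$ changes by at most $\kappa$.

The modified numbers satisfy the true condition whenever

$$1/\rho_{1m}-1\le\kappa\Delta/(4m). \tag{8}$$

For (LO), the modification creates slack of at least $\kappa\Delta$ in (3), and restoring $\rho_{ij}$ uses at most $2(1-\rho_{1m})$ of it.

For (LS), we have $c'Ac=\sum_j\delta_j(c_1+\dots+c_j)^2\ge\Delta|c|^2/4$. The modified $G$ therefore satisfies $A-G\succeq\kappa A\succeq(\kappa\Delta/4)I$. The entries of $A-G$ are at most one in absolute value, so dividing them by $\rho_{ij}$ changes the matrix by at most $m(1/\rho_{1m}-1)$ in operator norm. The resulting $H$ is positive semidefinite.

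The sizes $k_j=\lfloor N/2\rfloor+j\lceil\eta N\rceil$ satisfy (8) when $\eta$ is a small constant multiple of $\kappa\Delta/m^2$ and $N\ge1/\eta$. Theorem 2 then realizes the modified numbers to any accuracy $\epsilon$, once $N$ is large enough.

**Lower bounds for two sizes.** In the long-only case, take $(a_1,L_1)=(1,0)$ and $(a_2,L_2)=(\frac34,\frac12)$. In the long-short case, take $\delta_1=1/3$ and let $\Gamma$ project onto the top eigenvector found above, with $H=A-G$. Letting $\kappa$ and $\epsilon$ tend to zero gives $\mathcal R_2=1/2$ and $\mathcal R_2=1/3$, respectively.

**Long-only lower bound.** Take $a_j=\sqrt{(m+1-j)/m}$. The gaps $\delta_j$ are increasing and at least $1/(2m)$. Following McShane (1934)'s extension formula, set

$$s_j=\max_{i\text{ odd},\ i\le m}\Big(\sqrt{a_i}-\sqrt{|a_i-a_j|}\Big).$$

Then $|s_i-s_j|\le\sqrt{|a_i-a_j|}$ and $s_j\le\sqrt{a_j}$, with equality in the latter for odd $j$.

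For even $j$, the maximum is attained at $i=j-1$ and is positive. Indeed, a term with $i<j$ equals $a_j/(\sqrt{a_i}+\sqrt{a_i-a_j})$, and a term with $i>j$ is at most $\sqrt{a_{j-1}}-\sqrt{\delta_{j-1}}$.

So $L_j=a_j-s_j^2$ satisfies (LO) with $\rho_{ij}=1$. It vanishes for odd $j$. For even $j$, since $2a_{j-1}\delta_{j-1}\ge a_{j-1}^2-a_j^2=1/m$,

$$L_j=2\sqrt{a_{j-1}\delta_{j-1}}-2\delta_{j-1}\ \ge\ \sqrt{2/m}-2\delta_{j-1}.$$

The rises therefore total at least $\sqrt{m/2}-O(1)$.

**Long-short lower bound.** Take $a_j=(m+1-j)/m$, and use the orthonormal basis of normalized indicators of the $m$ equal cells of $[0,1]$. Define

$$J_{pq}=\frac{2(-1)^p}{\pi(p-q)}\quad\text{when }p-q\text{ is odd},\qquad J_{pq}=0\quad\text{otherwise}.$$

The matrix $J$ is symmetric. Up to the signs of its rows, it is a finite section of the Toeplitz matrix with symbol $\sqrt{-1}\,\mathrm{sgn}(\theta)$, so its norm is at most one. Hence $\Gamma=(I+J)/2$ satisfies $0\preceq\Gamma\preceq I$. The matrices $G_{ij}=(\chi_i,\Gamma\chi_j)$ and $H=A-G$ then satisfy (LS) with $\rho_{ij}=1$.

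With $n=m+1-j$, we have $L_j=m^{-1}\sum_{p,q\le n}\Gamma_{pq}$. For odd $n\ge3$,

$$L_{j+1}-L_j=\frac1m\Big(\frac2\pi\sum_{d\text{ odd},\ d<n}\frac1d-\frac12\Big)\ \ge\ \frac1m\Big(\frac{\log n}\pi-\frac12\Big).$$

The rises therefore total at least $\frac1{2\pi}\log m-O(1)$.

For each of these last two examples, apply the reduction with $\Delta=1/(2m)$ and $\kappa=\epsilon=1/m$. Each $L_j$ moves by $O(1/m)$ and $a(k_1)=1+O(1/m)$, so $\mathcal R$ changes by $O(1)$. $\square$

## Proof of Corollary 2

The upper bounds follow from Theorem 3 applied to the sizes $k,\dots,N-1$, since $L(N)=0$.

In the last two constructions above, $\eta$ is a constant multiple of $m^{-4}$ and $\epsilon=1/m$. Theorem 2 therefore applies once $N$ exceeds a constant multiple of $m^{3+12+8}=m^{23}$. Take $m$ of order $N^{1/23}$ and $k=k_1$. Inserting the intermediate subset sizes cannot reduce the sum of positive increments, which proves both lower bounds. $\square$
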